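\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\no}{\mathit{not}\ }
\newcommand{\lar}{\leftarrow}
\newcommand{\C}{\mathcal{C}}
\newcommand{\mk}{\mathrm{marked}}
\newcommand{\cl}{\mathrm{clear}}

\begin{document}

\title{\bf Fages' Theorem and the Succinctness\\ of Normal Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fages' theorem, its generalization by Babovich, Erdem and Lifschitz, and a later generalization by Erdem and Lifschitz describe three nested classes of programs whose answer sets are the models of their completion. All programs with this property form a fourth class. For finite normal programs, we prove unconditionally that each class is exponentially more succinct than the preceding one. Without new atoms, rewriting a polynomial-size program with $n$ atoms into the preceding class can require $2^{\Omega(n)}$ rules. For the first two steps it can require $2^{(1-\varepsilon)n}$ rules, for any fixed $\varepsilon>0$, while $n2^n$ always suffice. A rewriting of polynomial size needs $\Omega(n/\log^2 n)$ new atoms in the worst case, while $n$ suffice. No version of Fages' theorem whose hypothesis survives the deletion of rules can close the last gap.
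\end{abstract}

\section{Introduction}

The answer sets of a tight program are the models of its completion~\cite{fages}, so a satisfiability solver can find them. Babovich, Erdem and Lifschitz~\cite{bel} reached the same conclusion for programs that are only tight \emph{on} each model of the completion. Erdem and Lifschitz~\cite{el} weakened that condition further, and Lin and Zhao~\cite{lz} gave a necessary and sufficient one. We ask how much each of these steps adds to what can be expressed by a short program.

The steps can be illustrated by adding the rules $z\lar\no\bar z$ and $\bar z\lar\no z$ to
\begin{equation}\label{toy}
u\lar S,\qquad v\lar S,u,\qquad v\lar T,\qquad u\lar T,v.
\end{equation}
Let $S$ be $\bar z$ and let $T$ be $z$. The program is not tight, but the theorem of~\cite{bel} applies: $u$ is placed below $v$ in one model and above it in the other. If we change $S$ to $\no z$, that theorem no longer applies to the model $\{z,u,v\}$, because it disregards negation as failure. The theorem of~\cite{el} still does. If $S$ and $T$ are empty, neither theorem applies, although every model of the completion is an answer set.

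These differences look superficial, since in each case (\ref{toy}) can be replaced by two facts. We show that in general such a reformulation has an exponential cost, at each of the three steps. The class of programs covered by~\cite{bel} is separated from both of its neighbors by nearly the largest possible gap. The cost remains superpolynomial if $o(n/\log^2n)$ new atoms may be added to a program with $n$ atoms. All results concern finite programs made of normal rules and constraints; choice rules and nested negation are excluded.

The closest earlier results compare logic programs with propositional logic. Lifschitz and Razborov~\cite{lr} showed that, unless $\mathrm{P}\subseteq\mathrm{NC}^1/\mathrm{poly}$, programs cannot always be turned into equivalent formulas of polynomial size. Shen and Zhao~\cite{sz} showed that parity has no polynomial-size program without auxiliary atoms, even with double negation. Such comparisons do not distinguish our four classes, in each of which the completion is a short equivalent formula. Janhunen~\cite{janhunen} proved that positive bodies cannot be eliminated by a faithful modular translation, and Hecher~\cite{hecher} separated normal from tight programs with respect to treewidth, assuming the exponential time hypothesis. Our bounds assume neither modularity nor a complexity hypothesis. We know of no earlier superpolynomial separation between any two of the four classes.

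After defining the classes, we separate all of them by one construction, which also handles new atoms. A second construction gives the nearly optimal exponent. Both use an idea familiar from cyclic combinational circuits~\cite{rivest}: the same gates can be evaluated in different orders on different inputs.

\section{Four Classes of Programs}

The standard notions used here are collected in the appendix. By $|\Pi|$ we denote the number of rules of $\Pi$, and $\log$ stands for $\log_2$.

A \emph{level mapping} assigns nonnegative integers to atoms. It \emph{respects} a rule if each atom of the positive body has a lower level than the head; constraints are always respected. A program is
\begin{itemize}
\item \emph{tight} if some level mapping respects all its rules~\cite{fages};
\item \emph{tight on} a set $X$ of atoms if some level mapping respects all its rules whose head and positive body are in $X$~\cite{bel};
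\item \emph{acyclic on} $X$ if some level mapping respects all its rules whose head is in $X$ and whose body is satisfied by $X$.
\end{itemize}
The third condition is the one from~\cite{el}, specialized to finite normal programs and renamed to avoid a clash. Each condition implies the next. Each guarantees that $X$ is an answer set whenever it is a model of the completion. Thus we have classes $\C_0\subseteq\C_1\subseteq\C_2\subseteq\C_3$:
\begin{center}
\begin{tabular}{ll}
$\C_0$: & tight programs;\\
$\C_1$: & programs tight on every model of their completion;\\
$\C_2$: & programs acyclic on every model of their completion;\\
$\C_3$: & programs for which every model of the completion is an answer set.
\end{tabular}
\end{center}
The members of $\C_3$ are the inherently tight programs of~\cite{lz}.

The class $\C_2$ marks the limit of a whole family of possible generalizations. Call a property of pairs $(\Pi,X)$ a \emph{hereditary criterion} if it is preserved when rules are deleted from $\Pi$, and if it implies that $X$ is an answer set for $\Pi$ whenever $X$ is a model of the completion of $\Pi$. The three conditions above are examples.

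\begin{proposition}\label{hered}
If a hereditary criterion holds for $\Pi$ and a model $X$ of its completion, then $\Pi$ is acyclic on $X$.
\end{proposition}

\begin{proof}
Otherwise there is a cycle of distinct atoms in $X$, each the head of a rule whose body is satisfied by $X$ and contains the preceding atom positively. Keep one such rule for each atom of the cycle, and delete all other rules with these heads. The set $X$ is closed under and supported by the resulting program, so the criterion makes it an answer set. But removing the cycle from $X$ gives a smaller set closed under the reduct.
\end{proof}

Our lower bounds should be compared with two folklore constructions.

\begin{proposition}\label{upper}
Let $\Pi$ have $n\ge1$ atoms.
\begin{enumerate}
\item[(a)] Some tight program with at most $n2^n$ rules has the same answer sets as $\Pi$.
\item[(b)] If $\Pi\in\C_3$, then some tight program with $|\Pi|+n$ rules and $n$ new atoms has the same answer sets as $\Pi$, once the new atoms are dropped.
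\end{enumerate}
\end{proposition}

\begin{proof}
(a) If there are no answer sets, take $\bot\lar$. Otherwise, for each answer set $X$ and each $p\in X$, take the rule with head $p$ whose body lists $\no q$ for all atoms $q\notin X$. Since answer sets form an antichain, they are exactly the closed and supported sets of this program.

(b) For each atom $q$, add $q'\lar\no q$ and replace $q$ by $\no q'$ in all positive bodies. The new completion is equivalent to the old one together with the formulas $q'\equiv\neg q$.

Both programs have only empty positive bodies, so Fages' theorem applies.
\end{proof}

We say that $\Gamma$ \emph{represents $\Pi$ with $t$ new atoms} if at most $t$ atoms of $\Gamma$ do not occur in $\Pi$, and every answer set for $\Pi$ is obtained from some answer set for $\Gamma$ by dropping these atoms. This is weaker than equivalence, since $\Gamma$ may have other answer sets as well.

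\section{Three Exponential Gaps}\label{gaps}

\begin{theorem}\label{main}
For each $k\in\{1,2,3\}$ and all $m,N\ge1$ there is a program $\Pi_k(m,N)\in\C_k$, with at most $24mN$ atoms and $O(m^2N)$ rules, such that the following hold for every $\Gamma\in\C_{k-1}$.
\begin{enumerate}
\item[(a)] If $\Gamma$ represents $\Pi_k(m,1)$ without new atoms, then $|\Gamma|\ge2^{m/2-2}$.
\item[(b)] If $\Gamma$ represents $\Pi_k(m,N)$ with $t$ new atoms, then
\[
\log|\Gamma|+2>\frac1{8000}\min\Bigl(m,\frac N{t+1}\Bigr).
\]
\end{enumerate}
\end{theorem}

We begin with the programs. A \emph{bit} is a pair of atoms $x,\bar x$ with the rules $x\lar\no\bar x$ and $\bar x\lar\no x$. A \emph{cell} consists of two bits. It is \emph{marked} if their values differ, and \emph{clear} otherwise. For a cell with bits $x,y$, we write $\mk(\cdot)$ in a body to abbreviate two rules, one containing $x,\bar y$ and the other $\bar x,y$. Similarly, $\cl(\cdot)$ abbreviates the alternatives $x,y$ and $\bar x,\bar y$. These expressions are not atoms.

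Program $\Pi_k(m,1)$ has five arrays $A,B,C,D,E$ of $m$ cells each, and atoms $u_j,v_j$. Indices are integers modulo $m$. Besides the rules for the bits, it contains, for all $i$ and $j$,
\begin{align}
u_j&\lar S,\cl(E_j), & v_j&\lar T,\cl(E_j),\label{direct}\\
u_j&\lar \mk(C_i),\cl(E_{i+j}), & v_j&\lar \mk(D_i),\cl(E_{i+j}),\label{mask}\\
u_j&\lar T,\cl(E_j),v_0,\dots,v_{m-1}, & v_j&\lar S,\cl(E_j),u_0,\dots,u_{m-1}.\label{cross}
\end{align}
Only the \emph{switch} $S,T$ depends on $k$.
\begin{itemize}
\item For $k=1$, there is one more bit $z,\bar z$. Here $S$ is $\bar z$ and $T$ is $z$.
\item For $k=2$, we add $z\lar\mk(B_i)$ for all $i$. Here $S$ is $\no z$ and $T$ is $z$.
\item For $k=3$, we add $z\lar\mk(A_i)$ and $z\lar\mk(B_i)$ for all $i$, and the constraint $\bot\lar\no z$. Here $S$ ranges over the expressions $\mk(A_i)$, and $T$ over the expressions $\mk(B_i)$. We say that $S$ or $T$ holds if one of its instances does.
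\end{itemize}
Program $\Pi_k(m,N)$ is the union of $N$ copies of $\Pi_k(m,1)$ with disjoint sets of atoms. A copy has at most $22m+2$ atoms and $O(m^2)$ rules.

An \emph{input} is an assignment of values to all bits. For $k=3$, we require it to mark a cell of $A$ or $B$ in every copy.

\begin{lemma}\label{member}
Program $\Pi_k(m,N)$ belongs to $\C_k$, and each input extends to exactly one of its answer sets.
\end{lemma}

\begin{proof}
It suffices to consider one copy $\Pi$. Every model of the completion determines an input, and the input determines $z$. Fix both. At least one of $S,T$ holds. Assume that $S$ does; in the other case exchange the roles of $u$ and $v$.

Let $\Pi'$ be $\Pi$ without the left rules in (\ref{cross}). Whenever the body of an omitted rule is satisfied, so is the body of a rule (\ref{direct}) with the same head. Hence the completions of $\Pi$ and $\Pi'$ have the same models with this input. There is exactly one such model $X$, because the completion of $\Pi'$ determines first the $u_j$ and then the $v_j$.

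Program $\Pi'$ is tight: give level 1 to $z$, level 2 to the $u_j$, level 3 to the $v_j$, and level 0 to the remaining atoms. So $X$ is an answer set for $\Pi'$. Being closed under the larger program $\Pi$, it is an answer set for $\Pi$ too.

If $k\le2$, then $T$ fails. The omitted rules then have false bodies, so $\Pi$ is acyclic on $X$. If $k=1$, their positive bodies contain an atom outside $X$, so $\Pi$ is tight on $X$.
\end{proof}

We will show that a short program with these answer sets must use some $u_p$ to derive some $v_q$, and also $v_q$ to derive $u_p$. To find the two rules, we restrict each copy to five inputs. The argument combines random restrictions~\cite{fss} with the principle that few coordinates of a large set of strings can be locally forced~\cite{ppz,mw}. No theorem from those papers is needed.

A \emph{frame} for a copy consists of a value for the first bit of each cell, and four indices $\alpha,\beta,p,q$. It defines five \emph{states} of the copy, in which the second bits are determined by the list of marked cells:
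\begin{center}
\begin{tabular}{cllc}
State & Marked cells & False among the $u_j,v_j$ & $z$ (for $k\le2$)\\
\hline
1 & $A_\alpha$ & none & false\\
2 & $B_\beta$ & none & true\\
3 & $A_\alpha,\ E_p,\ D_{p-q}$ & $u_p,\ v_q$ & false\\
4 & $B_\beta,\ E_q,\ C_{q-p}$ & $u_p,\ v_q$ & true\\
5 & $A_\alpha,\ B_\beta$ & none & true
\end{tabular}
\end{center}
For $k=1$ the last column is part of the definition, and for $k=2$ it follows from the rules. For $k=3$, atom $z$ is true in all states.

In states 1, 2 and 5, the third column follows from (\ref{direct}) and (\ref{cross}). In state 3, $S$ holds and $T$ fails. Rules (\ref{direct}) give $u_j$ for $j\ne p$, and rules (\ref{mask}) give $v_j$ for $j\ne q$. No rule gives $u_p$, since $E_p$ is marked and all of $C$ is clear. Consequently no rule gives $v_q$. State 4 is symmetric.

Now let $\Gamma\in\C_{k-1}$ represent $\Pi_k(m,N)$ with $t$ new atoms. For each input, select an answer set for $\Gamma$ that extends the corresponding answer set for $\Pi_k(m,N)$. For each atom in it, select a \emph{proper support}: a rule of $\Gamma$ with that head whose body is satisfied and does not contain the head. These selections depend only on the input and the atom.

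Given a frame for each copy, a string $\omega\in\{1,\dots,5\}^N$ specifies an input. Let $Y(\omega)$ be the selected answer set. The \emph{color} of $\omega$ is the set of new atoms in $Y(\omega)$. For a copy $c$ with $\omega_c\in\{1,2\}$, we define a rule $R(\omega,c)$ and three \emph{critical cells} of that copy:
\begin{itemize}
\item if $\omega_c=1$, the rule is the selected support of $v_q$, and the cells are $B_\beta,E_p,D_{p-q}$;
\item if $\omega_c=2$, the rule is the selected support of $u_p$, and the cells are $A_\alpha,E_q,C_{q-p}$.
\end{itemize}
A rule \emph{mentions} a cell if an atom of that cell occurs in its body. It \emph{depends on} copy $d$ if one of its body literals refers to an atom of copy $d$ and is false in at least one of the five states of that copy.

Let $H$ be a set of copies, and let $c\in H$. A string $\omega$ is \emph{bad at $c$} if $\omega_c\in\{1,2\}$ and $R(\omega,c)$ either mentions a critical cell or depends on a copy in $H\setminus\{c\}$.

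\begin{lemma}\label{five}
There are no five strings $\omega^1,\dots,\omega^5$ that have the same color, agree outside $H$, are not bad at $c$, and satisfy $\omega^i_c=i$ for $i=1,\dots,5$.
\end{lemma}

\begin{proof}
Suppose that there are. Write $Y_i=Y(\omega^i)$, $R=R(\omega^1,c)$ and $R'=R(\omega^2,c)$. Every body literal of $R$ or $R'$ that does not refer to copy $c$ is true in all five sets $Y_i$. Indeed, these sets agree on the new atoms and on the copies outside $H$, and the two rules do not depend on the other copies in $H$.

The head $v_q$ of $R$ is not in $Y_3$, so some body literal of $R$ is false in $Y_3$. States 1 and 3 differ only in two critical cells and in the atoms $u_p,v_q$. Since $R$ is a proper support and mentions no critical cell, that literal is $u_p$. In the same way, $Y_4$ shows that $v_q$ is in the positive body of $R'$. As the head of $R'$ is $u_p$, no level mapping respects both rules. For $k=1$ this contradicts $\Gamma\in\C_0$.

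Let $k\ge2$. State 5 differs from state 2 only in $A_\alpha$, so $Y_5$ satisfies the body of $R'$. It differs from state 1 only in $B_\beta$ and, if $k=2$, by making $z$ true. So $Y_5$ contains the positive body of $R$, and for $k=3$ it satisfies the whole body. Both heads are in $Y_5$. Thus $\Gamma$ is not tight on $Y_5$, and for $k=3$ it is not acyclic on $Y_5$. This contradicts $\Gamma\in\C_{k-1}$.
\end{proof}

Let $L=\log|\Gamma|+2$, and let $1\le r\le N$. Choose the frames, the string $\omega$, and a pair $(H,c)$ with $c\in H$ and $|H|=r$, all uniformly and independently.

\begin{lemma}\label{rare}
Given any $\omega$ and $c$ with $\omega_c\in\{1,2\}$, the probability that $R(\omega,c)$ mentions a critical cell is at most $L/m$. The overall probability that $\omega$ is bad at $c$ is at most $L/m+4Lr/N$.
\end{lemma}

\begin{proof}
Suppose that each rule $R$ of $\Gamma$ has an integer weight $w(R)\ge0$, and that its body is satisfied with probability at most $\theta^{w(R)}$, where $0<\theta<1$. By the union bound, the largest weight of a rule with a satisfied body has expectation at most
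\begin{equation}\label{width}
\sum_{w\ge1}\min(1,|\Gamma|\theta^w)\le\log_{1/\theta}|\Gamma|+\frac1{1-\theta}.
\end{equation}

Fix $\omega$ and $c$. For any values of the indices in the frames, each bit of a cell is uniformly distributed, and different cells are independent. A body mentioning $w$ cells is therefore satisfied with probability at most $2^{-w}$. By (\ref{width}), the expected number of cells mentioned by $R(\omega,c)$ is at most $L$.

If $\omega_c=1$, neither the input nor the atom $v_q$ depends on the indices $\beta,p$ of copy $c$. So $R(\omega,c)$ is determined by the other random choices. Given those choices, each critical cell is uniformly distributed in its array, and the three arrays are different. This proves the first claim for $\omega_c=1$. For $\omega_c=2$, use the indices $\alpha,q$.

Next fix the frames and let $\omega$ vary. A body depending on $w$ copies is satisfied with probability at most $(4/5)^w$. By (\ref{width}), the largest number of copies on which a rule with a satisfied body depends has expectation at most $4\log|\Gamma|+5\le4L$. Given the frames, $\omega$ and $c$, each copy other than $c$ belongs to $H$ with probability at most $r/N$. The second claim follows.
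\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
(a) Here $H=\{c\}$, and there is only one color. By Lemma~\ref{five}, for every frame one of the two strings $1$ and $2$ is bad. By Lemma~\ref{rare}, $1\le2L/m$.

(b) Suppose that $L\le\min(m,N/(t+1))/8000$, and take $r=50(t+1)$. Since $L\ge2$, we have $r\le N$. By Lemma~\ref{rare}, $\omega$ is bad at $c$ with probability at most $1/20$. Hence we can fix the frames, the set $H$, and the part of $\omega$ outside $H$ so that the $5^r$ remaining strings are bad at no more than $r/20$ members of $H$ on average. At least half of them are bad at no more than $r/10$ members. Among these, let $F$ be a largest set of strings of one color. Then $|F|\ge2^{-(t+1)}5^r$.

By Lemma~\ref{five}, for each $c\in H$ there is a state $i_c$ such that every $\omega\in F$ with $\omega_c=i_c$ is bad at $c$. So each string in $F$ satisfies at most $r/10$ of the equations $\omega_c=i_c$. For a uniformly chosen string, these $r$ equations hold independently, each with probability $1/5$. Hoeffding's inequality bounds the probability that at most $r/10$ of them hold by
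\[
e^{-2r(1/5-1/10)^2}=e^{-(t+1)}<2^{-(t+1)}.
\]
This contradicts the bound on $|F|$.
\end{proof}

Part (a) gives a gap of $2^{\Omega(n)}$ between any two consecutive classes, for programs with $n$ atoms and $O(n^2)$ rules. Together with Proposition~\ref{hered}, it also limits further generalizations of Fages' theorem:

\begin{corollary}
Let $\Gamma$ represent $\Pi_3(m,1)$ without new atoms. If some hereditary criterion holds for $\Gamma$ and every model of its completion, then $|\Gamma|\ge2^{m/2-2}$.
\end{corollary}

Part (b) shows that the number of new atoms in Proposition~\ref{upper}(b) is optimal up to a factor of $O(\log^2n)$, even for moving down by one class.

\begin{corollary}
Let $k\in\{1,2,3\}$ and $n\ge24(t+1)$. There is a program in $\C_k$, with at most $n$ atoms and $O(n^2)$ rules, such that every $\Gamma\in\C_{k-1}$ representing it with $t$ new atoms satisfies
\[
\log|\Gamma|+2=\Omega\bigl(\sqrt{n/(t+1)}\bigr).
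\]
Consequently, any translation that represents the programs in $\C_k$ by polynomially larger programs in $\C_{k-1}$ uses $\Omega(n/\log^2n)$ new atoms on some programs with at most $n$ atoms.
\end{corollary}

To obtain this corollary, take $m=\lfloor\sqrt{n/(24(t+1))}\rfloor$ and $N=m(t+1)$.

In the blocks world example of~\cite{bel}, all partial level mappings are restrictions of a single function. The next proposition shows that even a long list of functions may not be enough for any short representation.

\begin{proposition}
Let $\Gamma$ represent $\Pi_1(m,N)$ with $t$ new atoms, and let $\ell\ge0$ be an integer. Suppose that there are $2^\ell$ level mappings such that, for each answer set $Y$ for $\Gamma$, one of them shows that $\Gamma$ is acyclic on $Y$. Then the inequality of Theorem~\ref{main}(b) holds with $t+\ell$ in place of $t$.
\end{proposition}

\begin{proof}
Assign a suitable mapping from the list to each answer set, and include the mapping assigned to $Y(\omega)$ in the color of $\omega$. There are now at most $2^{t+\ell}$ colors. Lemma~\ref{five} remains true, because the mapping common to $Y_1$ and $Y_2$ would respect both $R$ and $R'$. The assumption $\Gamma\in\C_0$ was used nowhere else.
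\end{proof}

For instance, take $N=m$ and $t=0$, and let $n$ be the number of atoms. Then either the number of rules or the number of level mappings is $2^{\Omega(n^{1/4})}$.

\section{Nearly Maximal Gaps}

On both sides of $\C_1$, the exponent can be brought arbitrarily close to the one in Proposition~\ref{upper}(a).

\begin{theorem}\label{sharp}
Let $k\in\{1,2\}$ and $\varepsilon>0$. There is a constant $d$ such that, for infinitely many $n$, some program in $\C_k$ with $n$ atoms and at most $n^d$ rules has the following property: every program in $\C_{k-1}$ that represents it without new atoms has at least $2^{(1-\varepsilon)n}$ rules.
\end{theorem}

It is enough to prove the bound $2^{(1-5\varepsilon)n}$ for $\varepsilon<1/5$. Choose $0<\eta<1/2$ so that $\binom b{\lfloor\eta b\rfloor}<2^{\varepsilon b}$ for all large $b$, and put
\[
\delta=\varepsilon\eta^2/3,\qquad g=\lceil4/(\varepsilon\delta)\rceil.
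\]
Let $b$ be a sufficiently large even number, and let $m=\lfloor2^{\varepsilon b/3}\rfloor$.

In place of cells we use $m$ \emph{blocks}. Block $i$ has atoms $x_{i,1},\dots,x_{i,b}$. A \emph{value} is a subset of $\{1,\dots,b\}$ with $b/2$ elements. For each value $K$ and each $l\in K$, the program contains the rule with head $x_{i,l}$ whose body lists $\no x_{i,l'}$ for all $l'\notin K$. The closed and supported sets for the rules of a block correspond exactly to values: smaller sets are not closed, and larger ones are not supported. A \emph{word} is an assignment of values to all blocks.

As in the codes of Graham and Sloane~\cite{gs}, let $W$ be a largest set of values whose sums are congruent modulo $b$. Then $|W|\ge2^b/(b(b+1))$. Values outside $W$ are called \emph{marked}. Exchanging one element of a value in $W$ for a non-element always gives a marked value.

A list of literals is \emph{loose on} a block if its literals referring to that block are satisfied by at least $2^{\varepsilon b}$ values in $W$. We give each value in $W$ one of $m^2+1$ labels, either ``plain'' or a pair $(p,q)\in\{1,\dots,m\}^2$, so that:
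\begin{enumerate}
\item[(i)] whenever a list is loose on a block, the values that it allows for that block include values with every label;
\item[(ii)] at least $2^{(1-\varepsilon)b}$ values are plain.
\end{enumerate}
There are $3^b$ consistent sets of literals for a block, so a random labeling violates (i) with probability at most
\[
3^b(m^2+1)\exp\bigl(-2^{\varepsilon b}/(m^2+1)\bigr)<1.
\]
To get (ii), permute the labels so that ``plain'' is the most frequent one.

We also need sets $\Delta_1,\dots,\Delta_m$, of at most $g$ blocks each, such that:
\begin{enumerate}
\item[(iii)] any set of at least $\varepsilon m/2$ blocks is disjoint from $\Delta_j$ for fewer than $\delta m$ indices $j$.
\end{enumerate}
This is a disperser, and the usual random construction provides it. If each $\Delta_j$ is formed by $g$ independent uniform choices, then (iii) fails with probability at most $4^m(1-\varepsilon/2)^{g\delta m}\le(4e^{-2})^m<1$.

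Besides the rules for the blocks, our program $\Pi$ contains, for $1\le i,j\le m$,
\[
\begin{array}{l}
u_j\lar S,\ [\text{no block in $\Delta_j$ has a label of the form $(j,q)$}],\\
v_j\lar T,\ [\text{no block in $\Delta_j$ has a label of the form $(p,j)$}],\\
u_j\lar[\text{block $i$ has a label $(p,q)$ with $p\ne j$}],\\
v_j\lar[\text{block $i$ has a label $(p,q)$ with $q\ne j$}],\\
u_j\lar T,v_1,\dots,v_m,\\
v_j\lar S,u_1,\dots,u_m.
\end{array}
\]
A bracketed condition abbreviates one rule for each assignment of values to the blocks concerned that satisfies it; the body lists the true atoms of those blocks. For $k=1$, the switch is a bit $z,\bar z$, as before. For $k=2$, we add $z\lar[\text{block $i$ is marked}]$ for all $i$, and $S,T$ are $\no z$ and $z$.

The program has $n\le(b+2)m+2$ atoms. Its number of rules is polynomial in $m$, because $g$ is constant and $2^b\le(m+1)^{3/\varepsilon}$. In a model of the completion exactly one of $S,T$ holds, and the rules containing the other have false bodies. The argument of Lemma~\ref{member} thus shows that $\Pi\in\C_k$, and that each word $x$ extends to a unique answer set $X(x)$ in which $z$ is true exactly when some block is marked. If no block of $x$ is labeled by a pair, then $X(x)$ contains all the $u_j$ and $v_j$.

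Let $\Gamma$ represent $\Pi$ without new atoms, so that every $X(x)$ is an answer set for $\Gamma$.

\begin{lemma}\label{reads}
Let $x$ be a word in which no block is labeled by a pair. Let block $i$ of $x$ be plain, and let $R$ be a rule of $\Gamma$ whose body is loose on that block.
\begin{enumerate}
\item[(a)] If $z\notin X(x)$, $i\in\Delta_p$, and $R$ is a proper support of $v_q$ in $X(x)$, then $u_p$ is in the positive body of $R$.
\item[(b)] If $z\in X(x)$, $i\in\Delta_q$, and $R$ is a proper support of $u_p$ in $X(x)$, then $v_q$ is in the positive body of $R$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (i), we can change block $i$ to a value labeled $(p,q)$ that satisfies the literals of $R$ on that block. Call the new word $x'$. The value of $z$ does not change, and $X(x')$ contains $u_j$ for $j\ne p$ and $v_j$ for $j\ne q$. In case (a), no rule of $\Pi$ gives $u_p$, and therefore none gives $v_q$. In case (b), no rule gives $v_q$, and therefore none gives $u_p$.

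Outside block $i$, then, $X(x')$ differs from $X(x)$ only by lacking $u_p$ and $v_q$. It is closed under $R$ and lacks its head, so one of these two atoms is in the positive body of $R$. That atom is not the head.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}]
Assume that $|\Gamma|<2^{(1-4\varepsilon)bm}$. We will show that $\Gamma\notin\C_{k-1}$. This suffices, since $(1-4\varepsilon)bm\ge(1-5\varepsilon)n$ for large $b$.

Call a rule \emph{specific} if its body is loose on fewer than $\varepsilon m$ blocks, and call a word plain if all its values are plain. For a given specific rule, at most
\[
m\cdot2^{b(\varepsilon m+1)}\cdot2^{\varepsilon bm}\le2^{3\varepsilon bm}
\]
plain words satisfy its literals on all blocks but at most one. The first factor chooses the exceptional block, the second accounts for that block and the loose ones, and the third for the rest. By (ii), there are at least $2^{(1-\varepsilon)bm}$ plain words. Hence there is a plain word $x$ such that no specific rule has its body satisfied by $X(y)$, for any $y$ that differs from $x$ in at most one block.

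For each $q$, take a proper support $R_q$ of $v_q$ in $X(x)$. Its body is loose on at least $\varepsilon m$ blocks. Consider one of them, and suppose that $f_1$ of its true atoms and $f_0$ of its false atoms do not occur in the body. The body allows $\binom{f_0+f_1}{f_1}\ge2^{\varepsilon b}$ values for this block, so $f_0,f_1>\eta b$.

A \emph{swap} is a pair consisting of a true atom and a false atom from the same block of $x$. There are at most $mb^2$ swaps. For each $q$, at least $\varepsilon\eta^2mb^2$ of them have neither atom in the body of $R_q$. By averaging, one swap has this property for all $q$ in a set $Q$ with $|Q|\ge3\delta m$. Exchange the truth values of its two atoms, and call the resulting word $y$. One block of $y$ is marked and the others are plain, so $z\in X(y)$.

For each $p$, take a proper support $R'_p$ of $u_p$ in $X(y)$. Its body is loose on at least $\varepsilon m-1\ge\varepsilon m/2$ plain blocks of $y$. By Lemma~\ref{reads} and (iii), each $R_q$ omits fewer than $\delta m$ of the atoms $u_p$ from its positive body, and each $R'_p$ omits fewer than $\delta m$ of the atoms $v_q$. These omissions affect fewer than
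\[
\delta m|Q|+\delta m^2\le\tfrac23\,m|Q|
\]
of the $m|Q|$ pairs $(p,q)$ with $q\in Q$. For one of the remaining pairs, $u_p$ is in the positive body of $R_q$ and $v_q$ is in the positive body of $R'_p$. Thus $\Gamma$ is not tight, which settles the case $k=1$.

If $k=2$, the only atom of $X(x)$ missing from $X(y)$ belongs to the swap, and it does not occur in $R_q$. So $X(y)$ contains the heads and the positive bodies of both rules, and $\Gamma$ is not tight on $X(y)$.
\end{proof}

\section{Discussion}

Allowing the level mapping to depend on the model, as proposed in~\cite{bel}, can reduce the size of a program from nearly that of a truth table to a polynomial. Taking negation as failure into account, as in~\cite{el}, can do so once more. No hereditary criterion goes further, and yet the completion is correct for some programs that are exponentially shorter than any equivalent program covered by such a criterion.

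The restrictions on the language matter. With nested expressions, we can replace each positive body atom $q$ by $\no\no q$, which makes any program in $\C_3$ tight without changing its answer sets. Proposition~\ref{upper}(b) imitates this replacement with $n$ new atoms. Our results show that, in the worst case, normal programs cannot imitate it in polynomial size with $o(n/\log^2n)$ new atoms.

Two quantitative questions remain. We do not know where between $n/\log^2n$ and $n$ the required number of new atoms lies, or whether Theorem~\ref{sharp} holds for $k=3$.

\section*{Appendix: Definitions}

A \emph{program} is a finite set of rules
\[
\mathit{Head}\lar a_1,\dots,a_h,\no a_{h+1},\dots,\no a_l,
\]
where the $a_i$ are atoms and $\mathit{Head}$ is an atom or $\bot$. Rules with head $\bot$ are \emph{constraints}. We call the members of the body \emph{literals}, and $a_1,\dots,a_h$ form the \emph{positive body}. A set $X$ of atoms \emph{satisfies} the body if it contains $a_1,\dots,a_h$ and none of $a_{h+1},\dots,a_l$.

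The set $X$ is \emph{closed} under a program if it contains the head of every rule whose body it satisfies; in particular, it satisfies the body of no constraint. It is \emph{supported} if each of its elements is the head of such a rule. The models of the \emph{completion}~\cite{clark} are exactly the closed and supported sets.

To form the \emph{reduct} of a program relative to $X$, delete the rules containing $\no a$ with $a\in X$, and keep only the heads and positive bodies of the others. The set $X$ is an \emph{answer set}~\cite{gl} if it is closed under this reduct and none of its proper subsets is. Answer sets are closed and supported, and none properly contains another. Each atom $a$ of an answer set $X$ has a proper support, for otherwise $X\setminus\{a\}$ would be closed under the reduct.

\end{document}
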